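# A Universal Deterministic Sampling Rule for Gaussian Joint Affine Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an explicit point set that gives the Gaussian probability of every system of $d$ affine inequalities in $\mathbb R^m$ to additive accuracy $\varepsilon$. The points do not depend on the system, and no rank, angle or regularity condition is needed. The logarithm of their number is $O(\log m)+\widetilde O(\varepsilon^{-1}\log^2 d)$, where $\widetilde O$ hides powers of $\log\log d$ and $\log(1/\varepsilon)$. The second term drops to $\widetilde O(\varepsilon^{-1}\log d)$ if the individual violation probabilities have a bounded sum, or if the angles between the rows are bounded below. For fixed $\varepsilon$ and $m\ge d$, the latter bound is optimal in $d$ up to powers of $\log\log d$. For linear programs with a Gaussian joint chance constraint, the points also define a smooth deterministic approximation. Under a feasibility margin, its critical points of non-negligible probability are nearly feasible and nearly globally optimal. The constants are large, and the results are not meant for direct implementation.

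**Keywords:** Joint chance constraints; Multivariate normal distribution; Deterministic cubature; Pseudorandom generators; Log-concavity.

## 1 Introduction

We study the problem

$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p, \tag{P}$$

where $X\subset\mathbb R^n$ is a polytope, $W\in\mathbb R^{d\times m}$ has no zero row, and $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. The rows of $W$ may be dependent or almost parallel. Both happen in reservoir management, where storage levels are bounded from both sides at consecutive times [20].

Solvers for (P) usually estimate $\varphi$ by averaging over sampled directions [7, 19]. The toolbox of Chu, de Oliveira and van Ackooij [6] offers Monte Carlo, randomized quasi–Monte Carlo and Deák directions, and compares them experimentally. Its convergence theorems, however, concern the exact function $\varphi$. This raises a basic question. Can one write down a small sample that is guaranteed to be accurate for every instance and every iterate?

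A random sample of polynomial size has this property with high probability, by Vapnik–Chervonenkis theory. The difficulty is to construct one. An explicit sample of size $N$ is a pseudorandom generator for Gaussian polyhedra with *seed length* $\log_2N$. The known constructions are as follows.

- Gopalan, O'Donnell, Wu and Zuckerman [9] obtained a seed length that is at least linear in $d$.
- Harsha, Klivans and Meka [10] obtained $\mathrm{poly}(\log d,1/\varepsilon)\log m$. O'Donnell, Servedio and Tan [17] proved a bound of the same form on the discrete cube.
- Chattopadhyay, De and Servedio [4] obtained $O(\log m)+\mathrm{poly}(\log d,1/\varepsilon)$ by dimension reduction. This is the closest earlier work.

To our knowledge, none of these analyses gives a power of $\log d$ as low as two. Meka [15] approximates expected Gaussian suprema in deterministic polynomial time, for fixed relative accuracy. This does not suffice here, because rescaling a polyhedron by $1+1/\log d$ can change its probability by a constant.

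This paper makes four contributions.

- We give a rule with seed length $O(\log m)+\widetilde O(\varepsilon^{-1}\log^2d)$ that is accurate for **all** polyhedra with $d$ inequalities (Theorem 2). The exponent two matches Bazzi's classical independence bound for formulas in conjunctive normal form [1].
- We reduce the exponent to one if the Bonferroni sum is bounded, whatever the matrix $W$. The same holds if the rows are separated, whatever the right-hand side (Theorem 2). For fixed $\varepsilon$, the rule then has $\mathrm{poly}(m)\,d^{\mathrm{poly}(\log\log d)}$ points.
- We extend the exponent one to a cumulative-inflow model whose correlations approach one (Corollary 3 and Remark 2). The guarantees that do not depend on the right-hand side also hold for Student-$t$ and symmetric Laplace laws (Remark 3).
- We show that a smooth sampled version of (P) has no spurious critical points, in the approximate sense of Theorem 4.

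Like Kane's generators for polynomial threshold functions [13], our rule adds many small steps of bounded independence. We also use the dimension reduction of [4, 15] and the softmax smoothing of [3]. The gain comes from two further arguments.

The first concerns the cost of a step. A union bound over $d$ inequalities normally requires about $\log d$ fresh random bits per step. We superpose seeds of geometrically increasing length, and renew the longer ones less often. Log-concavity shows that an inequality cannot gain weight quickly enough to exploit an old seed. Increasing degrees of independence were used for other purposes in [2, 14].

The second concerns the number of steps. At inverse temperature $\beta$, the usual derivative bounds call for about $\beta^2$ steps. We express high derivatives through volumes of simplices spanned by the rows, and bound these volumes by a change of variables. About $\beta\sqrt{\log d}$ steps then suffice. Successive orthogonalization of facet normals also appears in the derivative estimates of [8].

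Section 2 presents the rule and its error bounds. Section 3 applies it to (P), and Section 4 concludes. The proofs are in the appendices.

## 2 Deterministic probability oracle

Throughout, $G$ is a standard Gaussian vector of the appropriate dimension, $\Phi$ is the standard normal distribution function, and $C$ denotes absolute constants. We assume $d\ge3$.

Let $w_j^\top$ be the rows of $W$, and put

$$\sigma_j:=(w_j^\top\Sigma w_j)^{1/2},\qquad a_j:=\frac{\Sigma^{1/2}w_j}{\sigma_j},\qquad y_j(x):=\frac{(Hx+h)_j-w_j^\top\mu}{\sigma_j}.$$

The $a_j$ are unit vectors, and $\varphi(x)=F(y(x))$, where

$$K(y):=\{u\in\mathbb R^m:\langle a_j,u\rangle\le y_j\ \text{for all }j\},\qquad F(y):=\mathbb P(G\in K(y)).$$

Given points $u_1,\dots,u_N$, possibly repeated, let $\widehat F(y)$ be the fraction of them that lie in $K(y)$.

### 2.1 Assumptions

The size of the rule depends on a parameter $\kappa\ge1$.

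**Assumption 1.** *At least one of the following conditions holds:*

*A.1 The Bonferroni sum satisfies $\sum_j(1-\Phi(y_j))\le e^\kappa$.*

*A.2 For every $j$, at most $e^\kappa$ indices $i$ satisfy $\|a_i-a_j\|\le\kappa^{-1/2}$.*

For $\kappa=\log d$, the assumption holds for every polyhedron. Condition A.1 holds with $\kappa=1$ at every point that is feasible for a Bonferroni approximation of (P). Condition A.2 holds with $\kappa=1/\theta$ if $\langle a_i,a_j\rangle\le1-\theta$ for all $i\ne j$, where $\theta\in(0,1]$.

### 2.2 Construction of the rule

Algorithm 1 turns a string of random bits into one point. The rule $u_1,\dots,u_N$ is the list of its outputs over all strings. The number $C_0$ is a sufficiently large absolute constant. In particular, it ensures that $k\ge3$ and $2^k\ge m'T$.

---

**Algorithm 1** Sampling rule

**Input:** $m$, $D\ge3$, $B\ge1$, and $\eta\in(0,1/6]$.

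1. Set
$$\lambda:=\log(B\log D/\eta),\quad k:=\lceil C_0\lambda\rceil,\quad \Gamma:=2k\log(4BD),\quad \Theta:=\Gamma+2B\sqrt{2\Gamma}.$$
Let $T$ be the least power of two with $T\ge200k^2\Theta$.
2. Draw $Q\in\mathbb R^{m'\times m}$ from the family in (F1) of Appendix A, with distortion $\eta/(12B^2)$ and failure probability $\eta/(16D^2)$.
3. Label the pairs $(\ell,e)\in\{1,\dots,T\}\times\{1,\dots,m'\}$ by distinct elements of the field $\mathbb F_{2^k}$.
4. For $i=1,\dots,k$, independently:
   - For each level $\nu=0,\dots,\log_2T$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^\nu$. For each block, draw a uniform polynomial over $\mathbb F_{2^k}$ of degree less than $2k2^\nu$.
   - Evaluate the polynomials of all blocks containing $\ell$ at the label of $(\ell,e)$, and add the values. Read the sum as an integer $\omega_{\ell,e}\in\{0,\dots,2^k-1\}$.
   - Set $\zeta_{\ell,e}:=\Phi^{-1}\big((\omega_{\ell,e}+\tfrac12)2^{-k}\big)$, computed to accuracy $2^{-k}$, and $U_i:=T^{-1/2}\sum_\ell\zeta_\ell\in\mathbb R^{m'}$.

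**Output:** $u:=Q^\top\sum_{i=1}^k2^{-i/2}U_i$.

---

Each level uses only $2k^2$ bits per step on average. Each point is computed in time polynomial in $m$, $B$, $\log D$ and $1/\eta$.

### 2.3 Error bounds

For vectors $v_j$ and real numbers $b_j$, define the softmax weights

$$q_j(u):=\frac{\exp(\langle v_j,u\rangle-b_j)}{\sum_i\exp(\langle v_i,u\rangle-b_i)}. \tag{1}$$

The basic estimate is proved in Appendices B and C.

**Theorem 1 (Softmax weights).** *The rule of Algorithm 1 satisfies*

$$\log_2N\le C\log m+C\lambda^8\big(B\sqrt{\log D}+\log D\big).$$

*For every family of at most $D$ vectors $v_j\in\mathbb R^m$ with $\|v_j\|\le B$, and for all $b_j$,*

$$\sum_j\Big|\frac1N\sum_{s=1}^Nq_j(u_s)-\mathbb E\,q_j(G)\Big|\le\eta.$$

To treat polyhedra, fix $\varepsilon\in(0,1)$ and $\kappa\ge1$, and set

$$\delta:=\varepsilon/6,\qquad \chi:=2\log(6e^\kappa/\delta^3),\qquad \beta:=8\chi\sqrt{\log d}/\delta. \tag{2}$$

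From now on, Algorithm 1 is run with $D=2d+1$, $B=2\beta$ and some $\eta\in(0,\delta]$. Unless stated otherwise, $\eta=\delta$. The remaining results are proved in Appendix D.

**Theorem 2 (Polyhedra).** *This rule depends only on $m,d,\varepsilon,\kappa,\eta$, and has the following properties.*

*i) Its size satisfies*
$$\log_2N\le C\log m+C\,\frac{\kappa\log d}{\varepsilon}\,\log^9\Big(\frac{\kappa\log d}{\eta}\Big).$$

*ii) For every system of at most $d$ inequalities that satisfies Assumption 1,*
$$|\widehat F(y)-F(y)|\le\varepsilon.$$

*iii) In particular, for $\kappa=\log d$ this error bound holds for every system of at most $d$ inequalities.*

*Remark 1 (Optimality).* Let $m\ge d$ and let the $a_j$ be coordinate vectors, so that A.2 holds with $\kappa=1$. Applying $\Phi$ to the first $d$ coordinates of a rule that satisfies ii) gives points of star discrepancy at most $\varepsilon$ in $[0,1]^d$. For $\varepsilon$ below an absolute constant, this forces $N\ge d/(C\varepsilon)$ [11]. Thus, for fixed small $\varepsilon$ and fixed $\kappa$, the dependence on $d$ in i) is optimal up to a power of $\log\log d$.

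It is enough for A.2 to hold after very close rows have been merged.

**Corollary 3 (Nearly parallel rows).** *Put $\varrho:=\varepsilon/(12\log(d/\varepsilon))$. Suppose that a subfamily $(a_i)_{i\in J}$ satisfies A.2, and that every $a_j$ lies within distance $\varrho$ of one of its members. Then $|\widehat F(y)-F(y)|\le6\varepsilon$ for all $y$.*

*Remark 2 (Cumulative inflows).* Consider two-sided bounds on the cumulative inflows of any number of reservoirs over any horizon. Suppose that the Gaussian inflow vectors are independent and identically distributed in time. Suppose also that correlations between distinct reservoirs are at most $1-\theta$ in absolute value.

Rows of different reservoirs, or of opposite signs, have squared distance at least $2\theta$. Rows of the same reservoir and sign, at times $t\le t'$, have squared distance
$$2\big(1-\sqrt{t/t'}\big)\le\log(t'/t).$$
This distance exceeds one if $t'>4t$. Now keep a maximal set of times whose logarithms are $\varrho^2$-separated. Corollary 3 applies with $\kappa=1/\theta+\log(1+3\varrho^{-2})$. For fixed $\theta$, the seed length is $O(\log m)+\widetilde O(\varepsilon^{-1}\log d)$.

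*Remark 3 (Other elliptical laws).* Let $\xi=\mu+S\Sigma^{1/2}G$, with $S>0$ independent of $G$. This covers the Student-$t$ and symmetric Laplace laws. Then $\varphi(x)=\mathbb E\,F(y(x)/S)$, while integration along rays gives

$$\frac1N\sum_{s=1}^N\mathbb P\big(Su_s\in K(y(x))\big)=\mathbb E\,\widehat F(y(x)/S).$$

The two quantities differ by at most $\varepsilon$ if $\kappa=\log d$ or A.2 holds. They differ by at most $6\varepsilon$ under the hypothesis of Corollary 3.

## 3 Solution of the sampled problem

We return to Gaussian $\xi$. Since $\widehat F$ is piecewise constant, optimization is better served by the smooth function

$$\widehat\varphi(x):=\frac1N\sum_{s=1}^N\Big(1+\frac1\delta\sum_{j=1}^de^{\beta(\langle a_j,u_s\rangle-y_j(x))}\Big)^{-1}.$$

Its value and its derivatives are explicit finite sums. We apply the criticality notion of [6] to (P) with $\widehat\varphi$ in place of $\varphi$.

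**Definition 1 (Criticality).** A point $\bar x\in X$ is critical for the sampled problem if

$$0\in\theta c-(1-\theta)\nabla\widehat\varphi(\bar x)+N_X(\bar x)$$

for some $\theta\in[0,1]$, with $\theta=1$ if $\widehat\varphi(\bar x)>p$ and $\theta=0$ if $\widehat\varphi(\bar x)<p$. Here $N_X$ is the normal cone of $X$.

Let $\Delta\ge1$ be an upper bound for $\|y(x)-y(x')\|_\infty$ on $X\times X$. Let $X_\varepsilon$ be the set of points $x\in X$ such that $\varphi(x)\ge p+\varepsilon$ and Assumption 1 holds at $y(x)$. The last requirement is automatic if $\kappa=\log d$ or A.2 holds.

**Theorem 4 (Critical points of the sampled problem).** *Take $\eta=\delta^4/(25\beta^2\Delta^2)$, and suppose that $X_\varepsilon\ne\emptyset$. Then every critical point $\bar x$ with $\widehat\varphi(\bar x)\ge\varepsilon$ satisfies*

$$\widehat\varphi(\bar x)\ge p,\qquad \varphi(\bar x)\ge p-\varepsilon,\qquad c^\top\bar x\le\inf_{x\in X_\varepsilon}c^\top x.$$

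This smaller value of $\eta$ affects only the last logarithmic factor in Theorem 2 i).

## 4 Conclusion

One explicit sample, with seed length $O(\log m)+\widetilde O(\varepsilon^{-1}\log^2d)$, evaluates every Gaussian joint affine chance constraint to additive accuracy $\varepsilon$. Under a Bonferroni or angle condition, the exponent of $\log d$ is one.

We have not proved the exponent one for all polyhedra. The extra factor comes from passing from a softmax to a maximum when very many inequalities are almost tied. The rule is also far larger than the samples used in practice.

## Appendix A Preliminary results

We write $\partial_z$ for the derivative in direction $z$, and $P_tf(u):=\mathbb E f(u+\sqrt t\,G)$. For a positive semidefinite matrix $V$, let $e_r(V)$ be the sum of its principal $r\times r$ minors. We use the following known results.

**(F1)** [14] For $\vartheta,\delta'\in(0,1/2)$, there is an explicit random matrix $Q\in\mathbb R^{m'\times m}$, with $m'=O(\vartheta^{-2}\log(1/\delta'))$, such that
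$$\mathbb P\big(\big|\|Qv\|^2-\|v\|^2\big|>\vartheta\|v\|^2\big)\le\delta'\quad\text{for every }v.$$
It uses $O\big(\log m+\log(1/\delta')\log(\log(1/\delta')/\vartheta)\big)$ random bits.

**(F2)** [16, 5] For at most $d$ unit normals, every $y$ and every $t>0$,
$$F(y+t\mathbf 1)-F(y)\le t\big(\sqrt{2\log d}+2\big)\le4t\sqrt{\log d}.$$

**(F3)** [18] Marginals of log-concave functions are log-concave.

**(F4)** [12, Chapters 3 and 5] For bounded measurable $f$,
$$\partial_{z_1}\cdots\partial_{z_s}P_tf(u)=t^{-s/2}\,\mathbb E\big[f(u+\sqrt tG)\,\mathcal H\big],$$
where $\mathcal H$ is the Wick product of the variables $\langle z_i,G\rangle$. Hypercontractivity gives
$$\|\mathcal H\|_{L^\Gamma}\le\Gamma^{s/2}\sqrt{s!}\,\prod_i\|z_i\|\qquad(\Gamma\ge2).$$

Finally, regard the weights (1) as functions of the arguments $\langle v_i,u\rangle-b_i$. Then $\partial_iq_j=q_j(\mathbf 1_{i=j}-q_i)$, and therefore

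$$\sum_{i,j}|\partial_iq_j|\le2,\qquad \sum_{i,l,j}|\partial_i\partial_lq_j|\le6. \tag{3}$$

## Appendix B Uniform estimates for the smoothed weights

In this appendix, $k,\Gamma,\Theta$ are as in Algorithm 1, and $t\ge1$. The weights (1) come from at most $D$ vectors in $\mathbb R^{m'}$ of norm at most $\bar B:=2B$. Note that

$$e^\Gamma=(2\bar BD)^{2k},\qquad \Theta=\Gamma+\bar B\sqrt{2\Gamma}.$$

For a tuple $\mathbf j=(j_0,\dots,j_r)$ with $r\le k$, set

$$f_{\mathbf j}:=q_{j_0}\cdots q_{j_r},\qquad \pi_{\mathbf j}:=P_tf_{\mathbf j},\qquad \bar\pi_{\mathbf j}:=\max\{\pi_{\mathbf j},e^{-\Gamma}\}.$$

Let $\Pi_{\mathbf j}$ be the orthogonal projection onto the span of $v_{j_1}-v_{j_0},\dots,v_{j_r}-v_{j_0}$. Let $\operatorname{vol}(\mathbf j)$ be the $r$-dimensional volume of the parallelotope with these edges. We write $\sum_{\mathbf j}^{(r)}$ for a sum over all tuples with $r+1$ entries.

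**Lemma 5 (Growth of a weight).** *For every $\mathbf j$, there is a measurable vector field $\alpha$ with $\|\alpha\|^2\le2\Gamma$ such that*

$$\bar\pi_{\mathbf j}(u+z)\le\bar\pi_{\mathbf j}(u)\max\{1,e^{\langle\alpha(u),z\rangle}\}\quad\text{for all }u,z.$$

*Proof.* We drop the index $\mathbf j$. The function $f$ is log-concave with values in $(0,1]$. By (F3), so is $\pi$.

Put $g:=\mathbb E[f(u+\sqrt tG)G]/\pi(u)$, so that $g=\sqrt t\,\nabla\log\pi(u)$. Jensen's inequality gives

$$e^{\|g\|^2}\le\frac{\mathbb E[f(u+\sqrt tG)e^{\langle g,G\rangle}]}{\pi(u)}\le\frac{e^{\|g\|^2/2}}{\pi(u)}.$$

Hence $\|\nabla\log\pi(u)\|^2\le2\log(1/\pi(u))$.

Let $\vartheta:=\min\{1,\Gamma/\log(1/\pi(u))\}$ and $\alpha(u):=\vartheta\nabla\log\pi(u)$. Then $\|\alpha(u)\|^2\le2\Gamma$ and $\pi(u)^\vartheta=\bar\pi(u)$. By log-concavity,

$$\pi(u+z)\le\pi(u+z)^\vartheta\le\bar\pi(u)e^{\langle\alpha(u),z\rangle}.$$

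Since also $e^{-\Gamma}\le\bar\pi(u)$, the claim follows. □

**Lemma 6 (Volume estimate).** *For $1\le r\le k$ and every $u$,*

$$\sum\nolimits_{\mathbf j}^{(r)}\operatorname{vol}(\mathbf j)\,\bar\pi_{\mathbf j}(u)\le4(2k\Theta)^{r/2}.$$

*Proof.* Let $\bar v$ and $V$ be the mean and the covariance matrix of the vectors $v_j$ under the weights $q_j$. They are the gradient and the Hessian of the convex function $\log\sum_j\exp(\langle v_j,\cdot\rangle-b_j)$.

By the Cauchy–Binet formula, $\operatorname{vol}(\mathbf j)^2$ is a sum over coordinate sets $I$ of size $r$. The term for $I$ is the squared determinant with rows $(1,(v_{j_a})_I)$, $a=0,\dots,r$. For independent, identically distributed rows, a squared determinant has mean $(r+1)!$ times the determinant of their second-moment matrix. Here the latter determinant equals $\det V_{II}$. Thus

$$\sum\nolimits_{\mathbf j}^{(r)}\operatorname{vol}(\mathbf j)^2f_{\mathbf j}=(r+1)!\,e_r(V). \tag{4}$$

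Put $s:=(\bar B\sqrt{2\Gamma})^{-1}$. The map $g\mapsto g+s\bar v(u+\sqrt tg)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Evaluating $\bar v$ and $V$ at $u+\sqrt tG$, a change of variables gives

$$1=\mathbb E\Big[\det(\mathrm{Id}+s\sqrt t\,V)\exp\big(-s\langle\bar v,G\rangle-s^2\|\bar v\|^2/2\big)\Big].$$

The determinant is at least $s^re_r(V)$. On the event $\max_j\langle v_j,G\rangle\le1/s$, the exponential is at least $e^{-1-1/(4\Gamma)}\ge1/4$. The complementary event has probability at most $De^{-\Gamma}$. Moreover, $e_r(V)\le(\operatorname{tr}V)^r\le\bar B^{2r}$ everywhere. Therefore

$$\mathbb E\,e_r(V)\le4s^{-r}+\bar B^{2r}De^{-\Gamma}\le5\Theta^r.$$

Since $\sum_{\mathbf j}^{(r)}\pi_{\mathbf j}=1$ and $(r+1)!\le(2k)^r$, the Cauchy–Schwarz inequality and (4) yield

$$\sum\nolimits_{\mathbf j}^{(r)}\operatorname{vol}(\mathbf j)\pi_{\mathbf j}(u)\le\sqrt5\,(2k\Theta)^{r/2}.$$

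Replacing $\pi_{\mathbf j}$ by $\bar\pi_{\mathbf j}$ adds at most $D^{r+1}(2\bar B)^re^{-\Gamma}\le1$. □

**Lemma 7 (Derivatives).** *For all $u$ and $z$,*

$$\frac1{k!}\sum_j\big|\partial_z^kP_tq_j(u)\big|\le e\sum_{r=1}^k\frac{(k\Gamma)^{(k-r)/2}}{(k-r)!}\sum\nolimits_{\mathbf j}^{(r)}\operatorname{vol}(\mathbf j)\,\bar\pi_{\mathbf j}(u)\,\|\Pi_{\mathbf j}z\|^k.$$

*Proof.* We have $\partial_zq_j=q_j\sum_iq_i\langle v_j-v_i,z\rangle$. The vectors $v_{j_0},\dots,v_{j_r}$ all have the same inner product with $z-\Pi_{\mathbf j}z$. Splitting $z$ into this component and $\Pi_{\mathbf j}z$ gives

$$\partial_zf_{\mathbf j}=\partial_{\Pi_{\mathbf j}z}f_{\mathbf j}-(r+1)\sum_i\big\langle(\mathrm{Id}-\Pi_{\mathbf j})(v_i-v_{j_0}),z\big\rangle f_{(\mathbf j,i)}. \tag{5}$$

Start from $q_{j_0}$ and apply (5) $k$ times, using that derivatives in constant directions commute. There are $\binom kr$ ways to choose the second summand exactly $r$ times. Each of them gives a sum over $j_1,\dots,j_r$ of terms

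$$(-1)^r\,r!\,\prod_{a=1}^r\langle n_a,z\rangle\ \partial_{z_1}\cdots\partial_{z_{k-r}}f_{\mathbf j}.$$

Here $n_1,\dots,n_r$ are the unnormalized Gram–Schmidt vectors of the differences $v_{j_a}-v_{j_0}$. Each $z_i$ is the projection of $z$ onto a subspace of the range of $\Pi_{\mathbf j}$. Consequently,

$$\prod_a|\langle n_a,z\rangle|\le\operatorname{vol}(\mathbf j)\|\Pi_{\mathbf j}z\|^r,\qquad \|z_i\|\le\|\Pi_{\mathbf j}z\|.$$

The term with $r=0$ vanishes, since $\Pi_{(j_0)}=0$.

Now apply $P_t$. Since $0\le f_{\mathbf j}\le1$, Hölder's inequality and (F4) give

$$|\partial_{z_1}\cdots\partial_{z_{k-r}}\pi_{\mathbf j}|\le\pi_{\mathbf j}^{1-1/\Gamma}(k\Gamma)^{(k-r)/2}\|\Pi_{\mathbf j}z\|^{k-r}.$$

Finally, $\pi_{\mathbf j}^{1-1/\Gamma}\le e\,\bar\pi_{\mathbf j}$ and $\binom kr r!/k!=1/(k-r)!$. □

## Appendix C Sampling rule: error analysis

In Algorithm 1, replace $\zeta_{\ell,e}$ by

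$$\tilde\zeta_{\ell,e}:=\Phi^{-1}\big((\omega_{\ell,e}+\upsilon_{\ell,e})2^{-k}\big),$$

where the $\upsilon_{\ell,e}$ are uniform on $(0,1)$ and independent of each other and of everything else. This ideal array is used only in the analysis. Put $s_\nu:=k2^\nu$. The array has the following property.

**(BI)** *Conditionally on all steps before a block of level $\nu$, the entries in that block are $2s_\nu$-wise independent standard normal variables.*

To see this, condition on the earlier variables $\upsilon_{\ell,e}$ and on all polynomials except the one of this block. This determines the earlier steps. The remaining polynomial takes $2s_\nu$-wise independent uniform values at distinct points, and adding constants preserves this property.

For an array with property (BI), write $z_\ell:=T^{-1/2}\tilde\zeta_\ell$ and $S_\ell:=z_1+\dots+z_\ell$, with $S_0=0$. Fix $\ell$ and $\theta\in[0,1]$, and put $S^*:=S_{\ell-1}+\theta z_\ell$. Let $S^{(\nu)}$ be the sum of the steps before the level-$\nu$ block that contains $\ell$. We keep the notation of Appendix B.

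**Lemma 8 (Decoupling).** *There are numbers $c_\nu\ge0$, independent of $\mathbf j$ and with $\sum_\nu c_\nu\le2e^k$, such that*

$$\mathbb E\big[\bar\pi_{\mathbf j}(S^*)\|\Pi_{\mathbf j}z_\ell\|^k\big]\le(3k/T)^{k/2}\sum_\nu c_\nu\,\mathbb E\,\bar\pi_{\mathbf j}(S^{(\nu)}).$$

*Proof.* We drop the index $\mathbf j$ and put $\bar\nu:=\log_2T$. Let $\mathcal F_\nu$ be generated by the steps before the level-$\nu$ block that contains $\ell$. These σ-fields decrease with $\nu$. With $\alpha$ from Lemma 5, define

$$Y_\nu:=\langle\alpha(S^{(\nu)}),S^*-S^{(\nu)}\rangle.$$

Given $\mathcal F_\nu$, this is a linear form in the entries of the block. Its squared coefficients sum to at most $2\Gamma2^\nu/T$. By (BI), its moment of order $2s_\nu$ is the Gaussian one. Markov's inequality therefore gives

$$\mathbb P(Y_\nu>s_\nu\mid\mathcal F_\nu)\le\Big(\frac{4\Gamma}{kT}\Big)^{s_\nu}\le e^{-6s_\nu}. \tag{6}$$

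The function $\|\Pi z_\ell\|^{2k}$ is a polynomial of degree $2k$, and $\Pi$ has rank at most $k$. So (BI) also gives

$$\mathbb E\big[\|\Pi z_\ell\|^{2k}\mid\mathcal F_\nu\big]\le(3k/T)^k. \tag{7}$$

Apply Lemma 5 at the least level with $Y_\nu\le s_\nu$. If there is no such level, use $\bar\pi\le1$. This yields

$$\bar\pi(S^*)\le e^{k}\bar\pi(S^{(0)})+\sum_{\nu=1}^{\bar\nu}e^{s_\nu}\bar\pi(S^{(\nu)})\mathbf 1\{Y_{\nu-1}>s_{\nu-1}\}+\mathbf 1\{Y_{\bar\nu}>s_{\bar\nu}\}.$$

Multiply by $\|\Pi z_\ell\|^k$ and take expectations. We bound the resulting terms in units of $(3k/T)^{k/2}$.

- By (7), the first term contributes at most $e^k\,\mathbb E\bar\pi(S^{(0)})$.
- In the term of index $\nu$, the point $S^{(\nu)}$ is $\mathcal F_{\nu-1}$-measurable. The conditional Cauchy–Schwarz inequality, with (6) and (7), bounds its contribution by
$$e^{s_\nu-3s_{\nu-1}}\,\mathbb E\bar\pi(S^{(\nu)})=e^{-s_{\nu-1}}\,\mathbb E\bar\pi(S^{(\nu)}).$$
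- The last term contributes at most $e^{-3kT}\le e^{-\Gamma}\le\mathbb E\bar\pi(S^{(0)})$.

Take $c_0=e^k+1$, and $c_\nu=e^{-s_{\nu-1}}$ for $\nu\ge1$. □

**Proposition 9 (One stage).** *For weights as in Appendix B and an array with property (BI),*

$$\sum_j\big|\mathbb E\,P_1q_j(S_T)-P_2q_j(0)\big|\le120\,T\,2^{-k}.$$

*Proof.* Put $t_\ell:=2-\ell/T$. By telescoping, it suffices to show that

$$\sum_j\big|\mathbb E\,P_{t_\ell}q_j(S_{\ell-1}+z_\ell)-\mathbb E\,P_{t_\ell}q_j(S_{\ell-1}+T^{-1/2}G)\big|\le120\cdot2^{-k}$$

for every $\ell$, where $G$ is independent of the array.

Expand both functions at $S_{\ell-1}$ to order $k-1$. By (BI) at level zero, the two Taylor polynomials have the same expectation. The integral remainders of the first expansion contribute at most

$$\sup_{\theta\in[0,1]}\frac1{k!}\,\mathbb E\sum_j\big|\partial_{z_\ell}^kP_{t_\ell}q_j(S^*)\big|.$$

By Lemmas 7, 8 and 6, applied in this order, this is at most

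$$e\sum_{r=1}^k\frac{(k\Gamma)^{(k-r)/2}}{(k-r)!}\Big(\frac{3k}T\Big)^{k/2}2e^k\cdot4(2k\Theta)^{r/2}\le8e^2\Big(\frac{6e^2k^2\Theta}{T}\Big)^{k/2}\le60\cdot2^{-k}.$$

Replacing the steps from $\ell$ onward by independent Gaussian steps preserves (BI). The same bound therefore holds for the second expansion. □

### C.1 Proof of Theorem 1

*Size.* We have $k=O(\lambda)$ and $\Gamma=O(\lambda^2\log D)$. Hence

$$T=O\big(\lambda^4(B\sqrt{\log D}+\log D)\big),\qquad \log T=O(\lambda).$$

The polynomials use $k(1+\log_2T)\cdot2k^2T$ bits in total. By (F1), the matrix $Q$ uses $O(\log m+\lambda^2\log D)$ bits. This gives the stated size.

*Dimension reduction.* Apply (F1) to the at most $2D^2$ vectors $v_i\pm v_j$. With probability at least $1-\eta/8$,

$$|\langle Qv_i,Qv_j\rangle-\langle v_i,v_j\rangle|\le\eta/12\quad\text{for all }i,j. \tag{8}$$

The matrices that violate (8) contribute at most $\eta/4$ to the error.

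Fix a matrix $Q$ that satisfies (8), and put $q_j':=q_j\circ Q^\top$. These are softmax weights for the vectors $Qv_j$, whose norms are at most $\bar B$. For independent centered Gaussian vectors $Y,Y'$ with covariance matrices $R,R'$, the interpolation formula (see [3]) reads

$$\mathbb Ef(Y)-\mathbb Ef(Y')=\frac12\int_0^1\sum_{i,l}(R-R')_{il}\,\mathbb E\,\partial_i\partial_lf\big(\sqrt\theta\,Y+\sqrt{1-\theta}\,Y'\big)\,d\theta.$$

Together with (3) and (8), it gives $\sum_j|\mathbb Eq_j'(G)-\mathbb Eq_j(G)|\le\eta/4$.

*Stages.* Let $\tilde U_i$ be the ideal version of $U_i$, and consider the hybrid vectors

$$\sum_{i\le\iota}2^{-i/2}\tilde U_i+2^{-\iota/2}G,\qquad\iota=0,\dots,k.$$

Passing from $\iota-1$ to $\iota$ replaces $2^{-\iota/2}\sqrt2\,G$ by $2^{-\iota/2}(\tilde U_\iota+G)$. Condition on the earlier stages and absorb them into the numbers $b_j$. Proposition 9 then applies to the vectors $2^{-\iota/2}Qv_j$. The total error over the $k$ stages is at most $120kT2^{-k}$.

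*Remaining noise and rounding.* By (3),

$$\sum_j|q_j'(u+z)-q_j'(u)|\le2\bar B\|z\|.$$

Removing the final term $2^{-k/2}G$ therefore costs at most $2\bar B\sqrt{m'}\,2^{-k/2}$.

Next, split $(0,1)$ into $2^k$ equal cells. The oscillations of $\Phi^{-1}$ on the inner cells sum to $O(\sqrt k)$. The two outer cells contribute $O(\sqrt k\,2^{-k})$ to $\mathbb E|\zeta_{\ell,e}-\tilde\zeta_{\ell,e}|$. Hence this expectation is at most $C2^{-k/2}$. Replacing all $\tilde U_i$ by $U_i$ thus costs at most $CBm'\sqrt T\,2^{-k/2}$.

Finally, $\log(kBm'T/\eta)\le C(\lambda+\log k)$, with $C$ independent of $C_0$. For $C_0$ large enough, we therefore have $2^k\ge m'T$, and the last three errors sum to at most $\eta/2$. □

## Appendix D Polyhedra and critical points

Fix a system of at most $d$ inequalities. With the parameters (2), define

$$M:=\max_j(\langle a_j,u\rangle-y_j),\qquad E_j:=e^{\beta(\langle a_j,u\rangle-y_j)},\qquad Z_1:=\sum_jE_j,\qquad Z_2:=\sum_jE_j^2,$$

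$$\psi^-:=\frac1{1+Z_1/\delta},\qquad \psi^+:=\frac{1+Z_1}{1+Z_1+\delta Z_2}.$$

Outside $K(y)$ we have $Z_1>1$, and inside it we have $Z_2\le Z_1$. Hence

$$\psi^--\delta\le\mathbf 1_{K(y)}\le\psi^++\delta\quad\text{on }\mathbb R^m. \tag{9}$$

Each of $\psi^\pm$ is a partial sum of softmax weights for at most $2d+1$ vectors of norm at most $2\beta$. By Theorem 1, its sample mean is within $\eta$ of its Gaussian mean.

**Lemma 10.** *Under Assumption 1, $\mathbb E[\psi^+(G)-\psi^-(G)]\le3\delta$.*

*Proof.* Put $\Omega:=3e^\kappa/\delta$, so that $e^{-\chi/2}=\delta^2/(2\Omega)$. Consider the event

$$\mathcal E:=\big\{Z_1\le\Omega\max\{e^{\beta M},e^{\beta M/2}\}\big\}.$$

On $\mathcal E\cap\{\beta M\le-\chi\}$, we have $Z_1\le\delta^2$, and so $\psi^-\ge1-\delta$. On $\mathcal E\cap\{\beta M\ge\chi\}$, the bound $Z_2\ge e^{2\beta M}$ gives $\psi^+\le2\Omega e^{-\beta M}/\delta\le\delta$. In both cases, $\psi^+-\psi^-\le\delta$.

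By (F2), $\mathbb P(|\beta M|<\chi)\le8\chi\sqrt{\log d}/\beta=\delta$. It remains to show that $\mathbb P(\mathcal E^c)\le\delta$.

*Suppose that A.1 holds.* Put $Y:=\sum_j\min\{1,E_j^{1/2}\}$. Then $Z_1\le Y\max\{e^{\beta M},e^{\beta M/2}\}$. Let $\tau:=\beta/2$, and let $\mathsf m:=(1-\Phi)/\Phi'$ be the Mills ratio, which is decreasing. Direct integration gives

$$\mathbb E\min\{1,E_j^{1/2}\}=1-\Phi(y_j)+\Phi'(y_j)\,\mathsf m(\tau-y_j).$$

For $y_j\le\tau/2$, this is at most $2(1-\Phi(y_j))$. The expectation decreases in $y_j$. For larger $y_j$ it is therefore at most $2(1-\Phi(\tau/2))\le e^{-\tau^2/8}\le1/d$. Thus $\mathbb EY\le2e^\kappa+1\le\delta\Omega$, and Markov's inequality gives the claim.

*Suppose that A.2 holds.* Let $\bar a$ and $V$ be the mean and the covariance matrix of the $a_j$ under the weights $p_j:=E_j/Z_1$. Gaussian integration by parts, as in the standard overlap identity for spin glasses, gives

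$$\beta\,\mathbb E\operatorname{tr}V=\mathbb E\langle\bar a,G\rangle\le\mathbb E\max_j\langle a_j,G\rangle\le\sqrt{2\log d}.$$

On $\mathcal E^c$, every $p_j$ is smaller than $1/\Omega\le e^{-\kappa}/2$. By A.2, the rows within distance $\kappa^{-1/2}$ of any given row then have total weight at most $1/2$. Hence

$$\operatorname{tr}V=\frac12\sum_{i,j}p_ip_j\|a_i-a_j\|^2\ge\frac1{4\kappa}\quad\text{on }\mathcal E^c.$$

It follows that $\mathbb P(\mathcal E^c)\le4\kappa\sqrt{2\log d}/\beta\le\delta$. □

### D.1 Proof of Theorem 2

Item i) follows from Theorem 1, because

$$\lambda=O\big(\log(\kappa\log d/\eta)\big),\qquad B\sqrt{\log D}=O\big(\varepsilon^{-1}(\kappa+\log(1/\delta))\log d\big).$$

For item ii), inequality (9), Theorem 1 and Lemma 10 give

$$\widehat F(y)\le\mathbb E\psi^+(G)+2\delta\le\mathbb E\psi^-(G)+5\delta\le F(y)+6\delta,$$

$$\widehat F(y)\ge\mathbb E\psi^-(G)-2\delta\ge\mathbb E\psi^+(G)-5\delta\ge F(y)-6\delta.$$

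Item iii) holds because the Bonferroni sum never exceeds $d$. □

### D.2 Proof of Corollary 3

For each $j$, choose $i(j)\in J$ with $\|a_j-a_{i(j)}\|\le\varrho$, taking $i(j)=j$ for $j\in J$. Put $y_i':=\min\{y_j:i(j)=i\}$ and $\tau:=\sqrt{2\log(d/\varepsilon)}$. Consider the two polyhedra

$$K_\pm:=\big\{u:\pm\langle a_j-a_{i(j)},u\rangle\le\tau\|a_j-a_{i(j)}\|\text{ for all }j\big\}.$$

After trivial inequalities are deleted, each has Bonferroni sum at most $\varepsilon/2$, and so satisfies A.1. The complement of $K_+\cap K_-$ therefore has Gaussian measure at most $\varepsilon$. By Theorem 2, its sample frequency is at most $3\varepsilon$.

Use the subscript $J$ for the subsystem with rows in $J$. Within $K_+\cap K_-$,

$$K_J(y'-\varrho\tau\mathbf 1)\subset K(y)\subset K_J(y'+\varrho\tau\mathbf 1).$$

Since $8\varrho\tau\sqrt{\log d}\le\varepsilon$, Theorem 2 and (F2) give

$$\widehat F(y)\le F_J(y'+\varrho\tau\mathbf 1)+4\varepsilon\le F_J(y'-\varrho\tau\mathbf 1)+5\varepsilon\le F(y)+6\varepsilon.$$

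The lower bound follows in the same way, with the signs reversed. □

### D.3 Proof of Theorem 4

Let $\varphi^-(x)$ be the Gaussian mean of $\psi^-$ at $y=y(x)$. The function $\psi^-$ is jointly log-concave in $(u,x)$, so $\varphi^-$ is log-concave by (F3). Theorem 1 gives $|\widehat\varphi-\varphi^-|\le\eta\le\delta$. With (9), this implies $\varphi\ge\widehat\varphi-2\delta$ everywhere.

Fix $x\in X_\varepsilon$. Criticality of $\bar x$ implies

$$\theta\,c^\top(x-\bar x)\ge(1-\theta)\langle\nabla\widehat\varphi(\bar x),x-\bar x\rangle. \tag{10}$$

If $\widehat\varphi(\bar x)>p$, then $\theta=1$ and all three claims follow.

Suppose now that $\varepsilon\le\widehat\varphi(\bar x)\le p$. Then $\delta\le\varphi^-(\bar x)\le p+\delta$. By (9) and Lemma 10,

$$\varphi^-(x)\ge\varphi(x)-4\delta\ge p+2\delta.$$

Since $\varphi^-\le1$, it follows that $\log\varphi^-(x)-\log\varphi^-(\bar x)\ge\delta$. For $x_s:=\bar x+s(x-\bar x)$ with $s\in[0,1]$, log-concavity gives

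$$\varphi^-(x_s)\ge\varphi^-(\bar x)e^{s\delta}\ge\varphi^-(\bar x)+s\delta^2.$$

By (3), the second derivative of $s\mapsto\widehat\varphi(x_s)$ is at most $6\beta^2\Delta^2$ in absolute value. Therefore

$$s\langle\nabla\widehat\varphi(\bar x),x-\bar x\rangle\ge s\delta^2-2\eta-3s^2\beta^2\Delta^2.$$

For $s=\delta^2/(6\beta^2\Delta^2)$, the right-hand side equals $\delta^4/(12\beta^2\Delta^2)-2\eta$, which is positive.

Thus (10) forces $\theta>0$ and $c^\top x\ge c^\top\bar x$. By Definition 1, $\theta>0$ implies $\widehat\varphi(\bar x)\ge p$. Hence $\varphi(\bar x)\ge p-2\delta\ge p-\varepsilon$. □
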